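\documentclass[10pt,a4paper,reqno]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rmd}{\mathrm{d}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\labelenumi}{(\arabic{enumi})}

\begin{document}
\title{Free divisibility indicator and unimodality of\\ the Fuss-Catalan distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compute the free divisibility indicator of every Fuss-Catalan distribution $\mu(p,r)$, $p\geq1$, $0<r\leq p$. The answer is in closed form, except in the triangle $1<p<2$, $p-1<r<p/2$, where it involves one root of a trigonometric equation. We determine which Boolean powers $\mu(p,r)^{\uplus t}$ are freely infinitely divisible, freely self-decomposable or free regular, and which free convolution powers of $\mu(p,r)$ exist. The case $t=1$ is the classification of M{\l}otkowski, Sakuma and Ueda, with one correction. We also prove their conjecture on the phase transition for unimodality.
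\end{abstract}

\section{Introduction}

For real parameters $p,r$ the \textit{Fuss-Catalan} (or \textit{Raney}) \textit{numbers} are
\[
A_0(p,r):=1,\qquad A_k(p,r):=\frac{r}{k!}\prod_{i=1}^{k-1}(kp+r-i),\quad k\geq1.
\]
M{\l}otkowski \cite{Mlot} showed that for $p\geq1$, $0<r\leq p$ they are the moments of a compactly supported probability measure on $[0,\infty)$, the \textit{Fuss-Catalan distribution} $\mu(p,r)$. We always take $p,r$ in this range, and we write
\[
q:=p-r.
\]
The family contains $\mu(1,1)=\delta_1$, the arcsine law $\mu(1,1/2)$, the semicircle law $\mu(2,2)$, the Marchenko-Pastur law $\Pi=\mu(2,1)$ and its free multiplicative powers $\Pi^{\boxtimes s}=\mu(s+1,1)$. For $0<r<1$ the measure $\mu(1,r)$ has density $\pi^{-1}\sin(r\pi)x^{r-1}(1-x)^{-r}$ on $(0,1)$, see \cite{Mlot}. For $p>1$ the density $W_{p,r}$ was found in parametric form by Forrester and Liu.

\begin{prop}[Proposition 2.1 in \cite{FL}]\label{prop:density}
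Let $p>1$. The function
\[
\rho(\theta):=\frac{\sin^p(p\theta)}{\sin\theta\,\sin^{p-1}((p-1)\theta)}
\]
is a decreasing bijection of $(0,\pi/p)$ onto $(0,p^p(p-1)^{1-p})$, the interior of the support of $\mu(p,r)$, and
\[
W_{p,r}(\rho(\theta))=\frac{\sin^{q-1}((p-1)\theta)\,\sin\theta\,\sin(r\theta)}{\pi\sin^{q}(p\theta)}.
\]
\end{prop}

Free infinite divisibility of $\mu(p,r)$ for $r\leq\min\{p/2,p-1\}$ goes back to \cite{Mlot}. M{\l}otkowski, Sakuma and Ueda \cite[Theorem 1.3]{MSU} proved that the only other freely infinitely divisible cases are $1\leq p=r\leq2$, and that these last cases are exactly the freely self-decomposable ones. Their theorem also treats free regularity. They settled unimodality for several one-parameter subfamilies and conjectured the general answer \cite[Section 4.6]{MSU}.

Free infinite divisibility has a quantitative form, the \textit{free divisibility indicator} $\phi(\mu)\in[0,\infty]$ of Belinschi and Nica \cite{BN}. Arizmendi and Hasebe \cite{AH} showed that the Boolean convolution power $\mu^{\uplus t}$ is freely infinitely divisible if and only if $t\leq\phi(\mu)$. Put $\phi(p,r):=\phi(\mu(p,r))$. In these terms, \cite{MSU} decides whether $\phi(p,r)\geq1$. The values $\phi(1,1)=\infty$, $\phi(1,1/2)=1/2$ and $\phi(2,1)=\phi(2,2)=1$ are known from \cite[Table 1]{BN} and \cite[Section 3]{AH}. We are not aware of any other exact value in this family.

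\subsection{Main results}

Our first theorem gives the indicator for all parameters.

\begin{thm}\label{thm:indicator}
Suppose that $p\geq1$ and $0<r\leq p$, and let $q=p-r$.
\begin{enumerate}
\item If $r\leq\min\{p/2,p-1\}$ then
\[
\phi(p,r)=\frac{1}{1-\kappa},\qquad\text{where}\quad
\kappa:=\left(\frac{q-1}{p}\right)^{r+1}\left(\frac{p-1}{q}\right)^{r-1}.
\]
\item If $1<p<2$ and $p-1<r<p/2$ then the equation
\begin{equation}\label{eq:root}
\frac{q\sin(p\theta)}{(q-1)\sin((p-1)\theta)}=\frac{p\sin(q\theta)}{(p-1)\sin((q-1)\theta)}
\end{equation}
has exactly one solution $\theta_*$ in $(\pi/q,2\pi/p)$. The common value $b_*$ of the two sides is positive, and
\[
\phi(p,r)=\frac{\lambda}{1+\lambda}\in(0,1),\qquad\text{where}\quad
\lambda:=\frac{p\sin((p-1)\theta_*)}{q\sin((1-q)\theta_*)}\,b_*^{\,r}.
\]
\item $\phi(1,1)=\infty$, $\phi(1,1/2)=1/2$, and $\phi(p,p)=1$ for $1<p\leq2$.
\item In all other cases $\phi(p,r)=0$.
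\end{enumerate}
\end{thm}

For example, the case $r=1$ of (1) reads
\[
\phi(\Pi^{\boxtimes s})=\frac{(s+1)^2}{4s},\qquad s\geq1.
\]
The next theorem extends all three parts of \cite[Theorem 1.3]{MSU} from $t=1$ to every $t>0$.

\begin{thm}\label{thm:main}
Suppose that $p\geq1$, $0<r\leq p$ and $t>0$. With $\phi(p,r)$ given by Theorem~\ref{thm:indicator}:
\begin{enumerate}
\item $\mu(p,r)^{\uplus t}$ is freely infinitely divisible if and only if $t\leq\phi(p,r)$.
\item $\mu(p,r)^{\uplus t}$ is freely self-decomposable if and only if either $p=r=1$, or $1<p=r\leq2$ and $t\leq1$.
\item $\mu(p,r)^{\uplus t}$ is free regular if and only if either $p=r=1$, or $r<p$ and $t\leq\phi(p,r)$.
\item The free convolution power $\mu(p,r)^{\boxplus t}$ exists as a probability measure on $\R$ if and only if $t\geq1-\phi(p,r)$.
\end{enumerate}
\end{thm}

In particular, the distributions in Theorem~\ref{thm:indicator}(4) have no free convolution root of any order $n\geq2$.

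\begin{rem}
For $t=1$, part (3) differs in one point from the statement in the arXiv version of \cite{MSU}, which lists $\mu(2,2)$ as free regular. The support of $\mu(2,2)^{\boxplus s}$ is $[2s-2\sqrt s,2s+2\sqrt s]$, and for $s<1$ it contains negative numbers. So this case has to be removed.
\end{rem}

Finally, we prove the conjecture of \cite{MSU} and describe the density on both sides of the transition.

\begin{thm}\label{thm:unimodal}
For each $p>1$ there is a number $r_0(p)\in(p-1,p)$ with the following properties.
\begin{enumerate}
\item $\mu(p,r)$ is unimodal exactly when $r\in(0,r_0(p)]\cup\{p\}$.
\item On the interior of the support, $W_{p,r}$ is strictly decreasing if $r\leq r_0(p)$. If $r_0(p)<r<p$, it has there exactly one local minimum and one local maximum.
\item The function $r_0$ is real analytic, $r_0(p)>p-1/2$ for $p\geq2$, and $p-r_0(p)\to1/2$ as $p\to\infty$.
\end{enumerate}
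\end{thm}

We obtain free infinite divisibility by continuing a reciprocal Cauchy transform to a conformal map onto a half-plane. This strategy comes from \cite{BBLS,AH2}. Critical points of such a continuation were used to bound the indicator of symmetric laws by Hasebe \cite[Section 7]{H14}. The main work here is to find the critical point which is met first as $t$ grows, and to show that no obstruction occurs earlier. This point is real in Theorem~\ref{thm:indicator}(1), for $q>1$, and non-real in Theorem~\ref{thm:indicator}(2).

Section~2 collects the known results that we use, and Section~3 parametrizes the transforms of $\mu(p,r)^{\uplus t}$. Section~4 deals with $r=p$ and Section~5 with the general case. The open upper and lower half-planes are denoted by $\C^+$ and $\C^-$.

\section{Preliminaries in free probability}

\subsection{Freely infinitely divisible distributions}

Let $\mu$ be a compactly supported probability measure on $\R$. Put $G_\mu(z)=\int(z-x)^{-1}\mu(\rmd x)$ and $F_\mu=1/G_\mu$. The \emph{Voiculescu transform} and the \emph{free cumulant transform},
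\[
V_\mu(z):=F_\mu^{-1}(z)-z,\qquad R_\mu(w):=wV_\mu(1/w),
\]
are holomorphic near $\infty$ and near $0$ respectively. Both are additive under the free convolution $\boxplus$. The power $\mu^{\boxplus t}$, when it exists, is the probability measure with Voiculescu transform $tV_\mu$. One calls $\mu$ \emph{freely infinitely divisible} if $\mu^{\boxplus 1/n}$ exists for all $n\geq1$.

By Bercovici and Voiculescu \cite{BV}, this holds if and only if $V_\mu$ extends to a holomorphic map $\C^+\to\C^-\cup\R$. Since $V_\mu$ is holomorphic at $\infty$, its Nevanlinna representation then takes the form
\begin{equation}\label{eq:LK}
V_\mu(z)=m+\int_\R\frac{\sigma(\rmd x)}{z-x},
\end{equation}
with $m\in\R$ and a finite, compactly supported positive measure $\sigma$. We use \eqref{eq:LK} to define $V_\mu$ everywhere off the support of $\sigma$. The \emph{free L\'evy measure} of $\mu$ is $x^{-2}\sigma(\rmd x)$ on $\R\setminus\{0\}$.

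\subsection{Freely self-decomposable distributions}\label{sec:fsd}

The measure $\mu$ is \emph{freely self-decomposable} if, for each $c\in(0,1)$, it is the free convolution of its dilation by $c$ with some probability measure. Such a measure is freely infinitely divisible, and its free L\'evy measure is $k(x)|x|^{-1}\rmd x$ with $k$ non-decreasing on $(-\infty,0)$ and non-increasing on $(0,\infty)$, see \cite{BNT,HST}. In particular, this L\'evy measure is either zero or infinite. We also need the following criterion, which we have moved from $\C^-$ to $\C^+$ by conjugation.

\begin{prop}[Theorem 2.7 in \cite{HST}]\label{prop:HST}
The measure $\mu$ is freely self-decomposable if and only if $R_\mu$ extends holomorphically to $\C^+$ with $\Im R_\mu'\geq0$ there.
\end{prop}

\subsection{Free regular distributions}

A freely infinitely divisible $\mu$ is \emph{free regular} if all the powers $\mu^{\boxplus t}$, $t>0$, are supported in $[0,\infty)$. By \cite[Theorem 4.2]{AHS}, an equivalent condition is that
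\begin{equation}\label{eq:regular}
R_\mu(w)=\eta w+\int_{(0,\infty)}\left(\frac1{1-wx}-1\right)\nu(\rmd x)
\end{equation}
with $\eta\geq0$ and a positive measure $\nu$ satisfying $\int\min\{1,x\}\,\nu(\rmd x)<\infty$.

\subsection{Boolean powers and the free divisibility indicator}

For every $t>0$ there is a probability measure $\mu^{\uplus t}$ with $F_{\mu^{\uplus t}}(z)=(1-t)z+tF_\mu(z)$, see \cite{SW}. The indicator $\phi(\mu)$ is the supremum of those $s\geq0$ for which $\mu=(\nu^{\boxplus(1+s)})^{\uplus 1/(1+s)}$ with some probability measure $\nu$.

\begin{prop}[\cite{BN,AH}]\label{prop:phi}
Let $t>0$.
\begin{enumerate}
\item $\mu^{\uplus t}$ is freely infinitely divisible if and only if $t\leq\phi(\mu)$.
\item $\mu^{\boxplus t}$ exists if and only if $t\geq1-\phi(\mu)$.
\item $\phi(\mu)$ does not change when $\mu$ is translated or reflected.
\end{enumerate}
\end{prop}

Parts (1) and (2) follow from \cite[Theorems 3.1 and 3.3]{AH}. Translations are treated in \cite[Proposition 3.8]{AH}, and invariance under reflection is clear from (1).

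\section{Free cumulant transform of $\mu(p,r)^{\uplus t}$}

Since $\delta_1^{\uplus t}=\delta_1^{\boxplus t}=\delta_t$, all our claims are trivial for $p=r=1$. We exclude this case from now on. We write $\mu_t:=\mu(p,r)^{\uplus t}$ and denote its transforms by $V_t$ and $R_t$. If $\mu_t$ is freely infinitely divisible, $\sigma_t$ is its measure in \eqref{eq:LK}.

\subsection{A parametrization}

The series $\mathcal B(z)=\sum_kA_k(p,1)z^k$ satisfies Lambert's identities $\mathcal B=1+z\mathcal B^p$ and $\mathcal B^r=\sum_kA_k(p,r)z^k$, see \cite[Section 5.4]{GKP} and \cite{Mlot}. Hence $F_{\mu(p,r)}(z)=z\mathcal B(1/z)^{-r}$. Define meromorphic functions on $\C$ by
\[
X(u):=\frac{e^{pu}}{e^u-1},\qquad Y(u):=\frac{e^{qu}}{e^u-1},\qquad K:=X-Y,\qquad H_t:=(1-t)X+tY=X-tK.
\]
The substitution $\mathcal B(1/z)=e^u$ gives $z=X(u)$ and $F_{\mu_t}(X(u))=H_t(u)$ for small $u\neq0$. Therefore, for such $u$,
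\begin{equation}\label{eq:param}
V_t(H_t(u))=tK(u),\qquad 1+R_t\left(\frac1{H_t(u)}\right)=\frac{X(u)}{H_t(u)}=\frac1{1-t+te^{-ru}}.
\end{equation}
Differentiation gives
\begin{equation}\label{eq:N}
H_t'(u)=-\frac{e^{qu}N_t(u)}{(e^u-1)^2},\qquad
N_t(u):=(1-t)e^{ru}\bigl(p-(p-1)e^u\bigr)+t\bigl(q-(q-1)e^u\bigr).
\end{equation}
We will write $u=\log b+i\theta$ with $b>0$. Then $\Im H_t(u)=b^q|e^u-1|^{-2}P_t(b,\theta)$, where
\begin{equation}\label{eq:P}
P_t(b,\theta):=(1-t)b^r\bigl(b\sin((p-1)\theta)-\sin(p\theta)\bigr)+t\bigl(b\sin((q-1)\theta)-\sin(q\theta)\bigr).
\end{equation}
Formulas \eqref{eq:N} and \eqref{eq:P} apply also to $X=H_0$ and $Y=H_1$. Finally,
\begin{equation}\label{eq:K}
K(u)=r\int_0^1e^{qu}(1-\tau+\tau e^u)^{r-1}\,\rmd\tau,\qquad|\Im u|<\pi.
\end{equation}

Since $1/H_t(u)=u+O(u^2)$ has real coefficients, $\Im H_t<0$ on a small upper half-disc centered at $0$. Let $\Omega_t$ be the component of the open set $\{u\in\C^+:H_t(u)\in\C^-\}$ which contains this half-disc.

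\begin{lem}\label{lem:real}
Let $t>0$, and let $I$ be one of the half-lines $(-\infty,0)$, $(0,\infty)$.
\begin{enumerate}
\item $K'>0$ on $\R$ and $H_t'<0$ on $(-\infty,0)$. The image $H_t((-\infty,0))$ is $(-\infty,0)$ if $q>0$, and $(-\infty,-t)$ if $q=0$.
\item If $H_t'<0$ on $I$, then every point of $I$ is the center of an upper half-disc contained in $\Omega_t$.
\item Suppose that $\mu_t$ is freely infinitely divisible. Then $\sigma_t\neq0$, and on $\Omega_t$ we have \eqref{eq:param} and $\Im K>0$. If $H_t'<0$ on $I$, then $\sigma_t(H_t(I))=0$ and \eqref{eq:param} holds on $I$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) For real $u$ and $0<\tau<1$, the logarithmic derivative of the integrand in \eqref{eq:K} is $(1-\omega)q+\omega(p-1)$, where $\omega=\tau e^u/(1-\tau+\tau e^u)\in(0,1)$. This is positive because $(p,r)\neq(1,1)$. As $X'<0$ on $(-\infty,0)$, we get $H_t'=X'-tK'<0$ there. The limits at $-\infty$ and $0$ give the image.

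(2) We have $\Im H_t<0$ on a small upper half-disc at each point of $I\cup\{0\}$, and the union of these half-discs is connected.

(3) Since $K$ is not constant, $\sigma_t\neq0$, so $V_t$ maps $\C^-$ into $\C^+$. The identity theorem extends \eqref{eq:param} to $\Omega_t$, and hence $\Im K>0$ there. By (2), the local inverses of $H_t$ at the points of $I$ continue $V_t$ from $\C^-$ across $H_t(I)$, with real values. Stieltjes inversion gives $\sigma_t(H_t(I))=0$, and \eqref{eq:param} holds on $I$ by continuity.
\end{proof}

\subsection{Two criteria}

The first lemma will give lower bounds for the indicator, and the second upper bounds.

\begin{lem}\label{lem:strip}
Let $0<\vartheta<2\pi$, $1<b_0\leq\infty$ and $D=\{\log b+i\theta:0<b<b_0,\ 0<\theta<\vartheta\}$. Suppose that $\Im H_t\geq0$ on $\partial D\setminus\R$. If $b_0=\infty$, suppose also that $\Im H_t\geq0$ at all points of $D$ with sufficiently large $b$. Then $\Omega_t=\{u\in D:\Im H_t(u)<0\}$, and $H_t\colon\Omega_t\to\C^-$ is biholomorphic.
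\end{lem}

\begin{proof}
Put $\Omega=\{u\in D:\Im H_t(u)<0\}$. The real part is bounded above on $\Omega$, and $H_t$ tends uniformly to a real limit as $\Re u\to-\infty$. The only pole of $H_t$ in $\overline D$ is $0$, and $H_t$ is real on $\partial\Omega\setminus\{0\}$. Hence $H_t\colon\Omega\to\C^-$ is proper. It therefore takes every value in $\C^-$ the same number of times, counted with multiplicity.

Now $H_t$ is injective near its simple pole $0$, and it is bounded on the part of $\Omega$ outside any neighborhood of $0$. So values of large modulus are taken exactly once, and $H_t\colon\Omega\to\C^-$ is biholomorphic. In particular $\Omega$ is connected. No point of $\partial\Omega$ is mapped into $\C^-$, so $\Omega=\Omega_t$.
\end{proof}

\begin{lem}\label{lem:upper}
Let $p>1$ and $t>1$. If $N_t(\log b)>0$ for all $b>p/(p-1)$, then $\mu_t$ is not freely infinitely divisible. In particular, $\phi(p,r)\leq1$ whenever $p>1$ and $q\leq1$.
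\end{lem}

\begin{proof}
For $1<b\leq p/(p-1)$ we have $X'(\log b)\leq0$, so $H_t'(\log b)<0$ by Lemma~\ref{lem:real}(1). Together with the hypothesis, this gives $H_t'<0$ on $(0,\infty)$. Moreover $H_t(0+)=+\infty$, and $H_t(u)\sim(1-t)e^{(p-1)u}\to-\infty$ as $u\to+\infty$. Thus $H_t((0,\infty))=\R$. If $\mu_t$ were freely infinitely divisible, Lemma~\ref{lem:real}(3) would give both $\sigma_t\neq0$ and $\sigma_t(\R)=0$.

If $q\leq1$, $t>1$ and $b>p/(p-1)$, then both terms of $N_t(\log b)$ in \eqref{eq:N} are positive.
\end{proof}

\section{Fuss-Catalan distributions $\mu(p,p)$}

In this section $r=p>1$, so that $q=0$. We prove Theorems~\ref{thm:indicator} and~\ref{thm:main} for these parameters.

\subsection{Free divisibility indicator of $\mu(p,p)$}

Suppose that $\mu_t$ is freely infinitely divisible, and put $g(z):=z+V_t(z)$. By Lemma~\ref{lem:real}, $\sigma_t$ is supported in $[-t,\infty)$ and $g(H_t(u))=X(u)$ for $u<0$. As $b=e^u\to0$ we have $H_t(u)=-t-tb+o(b)$ and $X(u)\sim-b^p$. Consequently
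\begin{equation}\label{eq:edge}
g(-t-y)\sim-(y/t)^p\qquad\text{as }y\downarrow0.
\end{equation}
To the left of the support of $\sigma_t$ we also have
\begin{equation}\label{eq:concave}
g''(z)=-2\int\frac{\sigma_t(\rmd x)}{(x-z)^3}<0.
\end{equation}

\begin{thm}\label{thm:pp}
We have $\phi(p,p)=1$ for $1<p\leq2$, and $\phi(p,p)=0$ for $p>2$.
\end{thm}

\begin{proof}
For $1<p\leq2$ the measure $\mu(p,p)$ is freely infinitely divisible by \cite[Theorem 3.2]{MSU}, and $\phi(p,p)\leq1$ by Lemma~\ref{lem:upper}.

Let $p>2$, and suppose that $\mu_t$ is freely infinitely divisible for some $t>0$. By \eqref{eq:concave} there is $C>0$ with $g''\leq-C$ on $(-t-1,-t)$. Hence, for small $y>0$,
\[
g(-t-y)-2g(-t-2y)+g(-t-3y)\leq-Cy^2.
\]
By \eqref{eq:edge} the left side is $O(y^p)=o(y^2)$, a contradiction.
\end{proof}

\subsection{Free self-decomposability for $\mu(p,p)^{\uplus t}$}

\begin{thm}\label{thm:ppsd}
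If $1<p\leq2$ and $0<t\leq1$, then $\mu(p,p)^{\uplus t}$ is freely self-decomposable.
\end{thm}

\begin{proof}
The case $t=1$ is \cite[Theorem 3.4]{MSU}, so let $t<1$. By \eqref{eq:P},
\[
P_t(b,\pi)=(1-t)b^p(b+1)\sin((p-1)\pi)\geq0.
\]
For $0<\theta<\pi$ we have $(p-1)\sin\theta\leq\sin((p-1)\theta)$ by concavity, and $\sin(p\theta)\leq\sin((p-1)\theta)+\sin\theta$. Hence
\[
P_t(b,\theta)\geq\sin((p-1)\theta)\left[(1-t)b^p\left(b-\frac p{p-1}\right)-\frac{tb}{p-1}\right],
\]
and the bracket is positive for large $b$. So Lemma~\ref{lem:strip} applies with $\vartheta=\pi$ and $b_0=\infty$. The function $U(w):=H_t^{-1}(1/w)$ maps $\C^+$ into $\{0<\Im u<\pi\}$, and $R_t(w)=twK(U(w))$ extends $R_t$ holomorphically to $\C^+$.

Differentiating \eqref{eq:param} and using $X'Y-XY'=rXY$, we get $R_t'(1/H_t)=-trXY/H_t'=tre^{pu}/N_t$. With $r=p$ and $u=U(w)$ this becomes
\[
\frac{tp}{R_t'(w)}=(1-t)\bigl(p-(p-1)e^u\bigr)+te^{-(p-1)u}.
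\]
Both terms lie in $\C^-$, because $0<\Im u<\pi$ and $0<p-1\leq1$. Thus $\Im R_t'>0$ on $\C^+$, and Proposition~\ref{prop:HST} applies.
\end{proof}

\subsection{Nonregularity of $\mu(p,p)^{\uplus t}$}

\begin{thm}\label{thm:ppreg}
If $p>1$ and $t>0$, then $\mu(p,p)^{\uplus t}$ is not free regular.
\end{thm}

\begin{proof}
Suppose that it is. Then $\sigma_t$ is supported in $[0,\infty)$, so $g$ is smooth and strictly concave on $(-\infty,0)$. By \eqref{eq:edge} we have $g(-t)=g'(-t)=0$, and therefore $g(0-)<0$. On the other hand, \eqref{eq:regular} gives $V_t(z)=\eta+\int zx(z-x)^{-1}\nu(\rmd x)\geq0$ for $z<0$. Hence $g(0-)\geq0$, a contradiction.
\end{proof}

\section{General Fuss-Catalan distributions $\mu(p,r)$}

In Sections 5.1 and 5.2 we assume that $r<p$, that is, $q>0$, and we compute the indicator. Section 5.3 completes the proof of Theorem~\ref{thm:main}. Sections 5.4 and 5.5 contain the proof of Theorem~\ref{thm:unimodal}.

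We will use the function
\begin{equation}\label{eq:f}
f(x):=x\cot x=1-2\sum_{n=1}^\infty\zeta(2n)\left(\frac x\pi\right)^{2n},\qquad0\leq x<\pi.
\end{equation}
It is strictly decreasing and concave. Since the cotangent decreases on $(0,\pi)$,
\begin{equation}\label{eq:subadd}
f(x)+f(y)>f(x+y)\qquad\text{for }x,y>0,\ x+y<\pi.
\end{equation}
We also use Descartes' rule of signs \cite[Part V, Chapter 1]{PS}. It states that the number of positive zeros of a nonzero finite sum of real powers, counted with multiplicity, is at most the number of sign changes of its coefficients ordered by exponent. The same holds for a power series inside its interval of convergence.

\subsection{Free L\'evy measure of $\mu(p,r)^{\uplus t}$}

Let $S:=\{u:0<\Im u<\pi/r\}$.

\begin{prop}\label{prop:levy}
Let $r<p$ and $t>0$.
\begin{enumerate}
\item If $\mu_t$ is freely infinitely divisible, then its free L\'evy measure $\nu_t$ is a probability measure on $(0,\infty)$ and
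\begin{equation}\label{eq:poisson}
R_t(w)=\int_{(0,\infty)}\left(\frac1{1-wx}-1\right)\nu_t(\rmd x).
\end{equation}
Moreover $r\leq q$ and $\Omega_t\subset S$.
\item If $\Omega_t\subset S$ and $H_t\colon\Omega_t\to\C^-$ is biholomorphic, then $\mu_t$ is freely infinitely divisible.
\end{enumerate}
\end{prop}

\begin{proof}
(1) By Lemma~\ref{lem:real}, $\sigma_t$ is supported in $[0,\infty)$ and $V_t(0-)=tK(-\infty)=0$. Monotone convergence in \eqref{eq:LK} gives $\sigma_t(\{0\})=0$ and $m=\int x^{-1}\sigma_t(\rmd x)$. Substituting this value of $m$, we obtain \eqref{eq:poisson}.

As $u\to-\infty$ we have $1/H_t(u)\sim-e^{-qu}/t$. So \eqref{eq:param} shows that, for some $C>0$,
\[
1+R_t(w)\sim C|w|^{-r/q}\qquad\text{as }w\to-\infty.
\]
In particular $R_t(w)\to-1$, and $\nu_t$ has mass one by \eqref{eq:poisson}. Thus $1+R_t(w)=\int(1-wx)^{-1}\nu_t(\rmd x)$. It follows that, for $w<0$, the quantity $|w|(1+R_t(w))$ is positive and increases with $|w|$. This forces $r\leq q$.

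It also follows that $1+R_t$ maps $\C^+$ into $\C^+$. By \eqref{eq:param} we then have $\sin(r\Im u)>0$ on $\Omega_t$. Since $\Omega_t$ is connected and meets $S$, it lies in $S$.

(2) Put $U(w)=H_t^{-1}(1/w)$ for $w\in\C^+$. As $U(w)\in S$, the formula $R_t(w)=(1-t+te^{-rU(w)})^{-1}-1$ extends $R_t$ to a holomorphic map $\C^+\to\C^+$. By Lemma~\ref{lem:real}(1),(2), $U$ continues holomorphically across $(-\infty,0]$, with values in $(-\infty,0]$ there. Also $1-t+te^{-ru}\geq1$ for $u\leq0$. Hence $R_t$ continues with real values across $(-\infty,\varepsilon)$ for some $\varepsilon>0$. Since $R_t(0)=0$, its Nevanlinna representation is
\[
R_t(w)=\eta w+\int_{[\varepsilon,\infty)}\left(\frac1{y-w}-\frac1y\right)\tau(\rmd y),
\]
with $\eta\geq0$ and a positive measure $\tau$ such that $\int y^{-2}\tau(\rmd y)<\infty$. Therefore
\[
V_t(z)=\eta+\int_{[\varepsilon,\infty)}\left(1+\frac1{yz-1}\right)\frac{\tau(\rmd y)}{y^2},
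\]
and this function maps $\C^+$ into $\C^-\cup\R$.
\end{proof}

\subsection{Free divisibility indicator of $\mu(p,r)$: three cases}

\subsubsection{Case I: $r\leq\min\{p/2,p-1\}$}

Here $q\geq1$ and $r\leq q$. If $q=1$, then $\mu(p,r)$ is freely infinitely divisible by \cite{Mlot}, and Lemma~\ref{lem:upper} gives $\phi(p,r)=1$. This agrees with Theorem~\ref{thm:indicator}(1), since $\kappa=0$.

Now let $q>1$, and put
\[
b_0:=\frac{pq}{(p-1)(q-1)},\qquad c:=\frac{p+q-1}2,\qquad d_\pm:=\frac{r\pm1}2.
\]
Then
\begin{equation}\label{eq:cd}
p=c+d_+,\quad q-1=c-d_+,\quad p-1=c+d_-,\quad q=c-d_-,\qquad \kappa b_0^r=\frac{q(q-1)}{p(p-1)}.
\end{equation}
In particular $c>d_+$ and $0<\kappa<1$. Let $t_*:=1/(1-\kappa)$ and $P:=P_{t_*}/t_*$, so that
\[
P(b,\theta)=b\sin((q-1)\theta)-\sin(q\theta)-\kappa b^r\bigl(b\sin((p-1)\theta)-\sin(p\theta)\bigr).
\]

\begin{lem}\label{lem:barrier}
Put $\vartheta=\pi/c$ if $r\leq1$, and $\vartheta=\pi/q$ if $r>1$. Then $P(b_0,\theta)\geq0$ for $0<\theta\leq\vartheta$, and $P(b,\vartheta)\geq0$ for $0<b\leq b_0$.
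\end{lem}

\begin{proof}
\emph{Step 1: $P(b_0,\theta)>0$ for $0<\theta\leq\pi/c$.} By \eqref{eq:cd}, the function $Q(\theta):=\frac{p-1}qP(b_0,\theta)$ equals
\[
\frac p{q-1}\sin((q-1)\theta)-\frac{p-1}q\sin(q\theta)-\frac q{p-1}\sin((p-1)\theta)+\frac{q-1}p\sin(p\theta).
\]
For $0<\theta<\pi/c$ we obtain
\begin{align*}
Q'(\theta)&=p\cos((q-1)\theta)+(q-1)\cos(p\theta)-(p-1)\cos(q\theta)-q\cos((p-1)\theta)\\
&=2c\cos(c\theta)\bigl(\cos(d_+\theta)-\cos(d_-\theta)\bigr)+2\sin(c\theta)\bigl(d_+\sin(d_+\theta)-d_-\sin(d_-\theta)\bigr)\\
&=\frac4\theta\,\sin\frac{r\theta}2\,\sin\frac\theta2\,\sin(c\theta)\left[f\left(\frac{r\theta}2\right)+f\left(\frac\theta2\right)-f(c\theta)\right].
\end{align*}
The three sines are positive. By \eqref{eq:subadd} the bracket exceeds $f(d_+\theta)-f(c\theta)>0$. Since $Q(0)=0$, the claim follows.

\emph{Step 2: the case $r\leq1$.} Only the horizontal side remains. Put $\alpha=\sin(d_+\vartheta)>0$ and $\beta=-\sin(d_-\vartheta)\geq0$. As $c\vartheta=\pi$, \eqref{eq:cd} gives
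\[
P(b,\vartheta)=(\beta b+\alpha)\,b^r\bigl(h(b)-\kappa\bigr),\qquad h(b):=b^{-r}\,\frac{\alpha b+\beta}{\beta b+\alpha}.
\]
Since $(\alpha b+\beta)(\beta b+\alpha)\geq(\alpha+\beta)^2b$, we have
\[
\frac{bh'(b)}{h(b)}=-r+\frac{(\alpha^2-\beta^2)b}{(\alpha b+\beta)(\beta b+\alpha)}\leq-r+\max\left\{0,\frac{\alpha-\beta}{\alpha+\beta}\right\}.
\]
The function $(\sin x)/x$ decreases on $(0,\pi)$, so $\beta/\alpha\geq(1-r)/(1+r)$ and the right side is at most $0$. Thus $h(b)\geq h(b_0)$ for $b\leq b_0$, and $h(b_0)>\kappa$ by Step 1.

\emph{Step 3: the case $r>1$.} Now $q<c<3q/2$. We must treat the horizontal side and the segment $b=b_0$, $\pi/c\leq\theta\leq\pi/q$. Since $H_{t_*}=Y-(t_*-1)K$, it is enough to show that $\Im Y\geq0$ and $\Im K\leq0$ on both.

The sign of $\Im Y$ is that of $b\sin((q-1)\theta)-\sin(q\theta)$. This is positive for $\theta=\pi/q$. It is positive on the segment too, because there $\sin(q\theta)/\sin((q-1)\theta)\leq q/(q-1)<b_0$.

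For $\theta=\pi/q$ we have $e^{qu}<0$, while the argument of $(1-\tau+\tau e^u)^{r-1}$ lies in $[0,(r-1)\pi/q]\subset[0,\pi)$. So $\Im K\leq0$ by \eqref{eq:K}.

On the segment write $u=s+i\theta$ with $s=\log b_0>0$, and use
\[
K(u)=e^{cu}\,\frac{\sinh(ru/2)}{\sinh(u/2)}.
\]
For $1\leq k\leq r$ we have $k\theta\leq\pi$. The argument of $\sinh(ku/2)$ thus lies in $(0,\pi/2]$, and its cotangent is
\[
\frac{\tanh(ks/2)}k\cdot k\cot\frac{k\theta}2.
\]
Both factors are non-negative and decrease in $k$, so the argument is non-decreasing in $k$. Hence $K(u)$ has an argument in $[c\theta,c\theta+\pi/2]\subset[\pi,2\pi]$, and $\Im K(u)\leq0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:indicator}(1)]
We may assume that $q>1$. The number $\vartheta$ of Lemma~\ref{lem:barrier} satisfies $\vartheta<2\pi$ and $\vartheta\leq\pi/r$. Indeed, $c>d_+\geq\max\{1/2,r\}$ if $r\leq1$, and $q\geq r$ if $r>1$. By Lemmas~\ref{lem:barrier} and~\ref{lem:strip} and Proposition~\ref{prop:levy}(2), $\mu_{t_*}$ is freely infinitely divisible.

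Let $t>t_*$, so that $(t-1)/t>\kappa$. For $b>p/(p-1)$ we then have
\[
t^{-1}N_t(\log b)>n(b):=q-(q-1)b+\kappa b^r\bigl((p-1)b-p\bigr).
\]
On this half-line, which contains $b_0$, the function $n$ is convex, because
\[
n''(b)=\kappa rb^{r-2}\bigl((r+1)(p-1)b-(r-1)p\bigr)>0.
\]
By \eqref{eq:cd},
\[
n(b_0y)=\frac q{p-1}\left(p-1-py-(q-1)y^r+qy^{r+1}\right),
\]
which vanishes at $y=1$ together with its derivative. So $n\geq0$ on the half-line. By Lemma~\ref{lem:upper}, $\mu_t$ is not freely infinitely divisible. Hence $\phi(p,r)=t_*$.
\end{proof}

\subsubsection{Case II: $1<p<2$ and $p-1<r<p/2$}

Here $r<p/2<q<1$. Put $J:=(\pi/q,2\pi/p)\subset(\pi,2\pi)$. Since $p-1<p/2$ and $1-q<p/2$, we have
\begin{equation}\label{eq:signs}
\sin((p-1)\theta)>0>\sin((q-1)\theta)\ \text{ on }\overline J,\qquad
\sin(p\theta)<0,\ \ \sin(q\theta)<0\ \text{ on }J.
\end{equation}
So both sides of \eqref{eq:root} are continuous on $\overline J$ and positive on $J$. On $\overline J$ the left side vanishes only at $2\pi/p$, and the right side only at $\pi/q$. Hence \eqref{eq:root} has a solution in $J$. Fix any solution $\theta_*\in J$, define $b_*>0$ and $\lambda>0$ as in Theorem~\ref{thm:indicator}(2), and put
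\[
u_*:=\log b_*+i\theta_*,\qquad t_*:=\frac\lambda{1+\lambda}.
\]

\begin{lem}\label{lem:saddle}
We have $H_{t_*}'(u_*)=0$, $\Im H_{t_*}(u_*)=0$, $K'(u_*)\neq0$ and $\Im K(u_*)>0$. Moreover $P_{t_*}(b,\theta_*)\geq0$ for all $b>0$.
\end{lem}

\begin{proof}
We use the identity $\sin(a\theta)e^{i\theta}-\sin((a-1)\theta)=\sin\theta\,e^{ia\theta}$ with $a=p$ and $a=q$. The two expressions for $b_*$ in \eqref{eq:root} give
\[
(q-1)e^{u_*}-q=\frac{q\sin\theta_*}{\sin((p-1)\theta_*)}e^{ip\theta_*},\qquad
(p-1)e^{u_*}-p=\frac{p\sin\theta_*}{\sin((q-1)\theta_*)}e^{iq\theta_*}.
\]
Therefore, by the definition of $\lambda$,
\[
\frac{N_{t_*}(u_*)}{1-t_*}=-e^{ip\theta_*}\sin\theta_*\left(\frac{p\,b_*^r}{\sin((q-1)\theta_*)}+\frac{\lambda q}{\sin((p-1)\theta_*)}\right)=0.
\]
Thus $H_{t_*}'(u_*)=0$. As $(p-1)e^{u_*}\neq p$, we get $t_*K'(u_*)=X'(u_*)\neq0$. From \eqref{eq:root} we also obtain
\begin{align*}
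b_*\sin((p-1)\theta_*)-\sin(p\theta_*)&=\frac{b_*}q\sin((p-1)\theta_*)>0,\\
b_*\sin((q-1)\theta_*)-\sin(q\theta_*)&=\frac{b_*}p\sin((q-1)\theta_*)<0.
\end{align*}
By \eqref{eq:P} this means $\Im X(u_*)>0>\Im Y(u_*)$, so $\Im K(u_*)>0$. It also gives $P_{t_*}(b_*,\theta_*)=0$.

It follows that $b_*$ is a zero of order at least two of
\[
\frac{P_{t_*}(b,\theta_*)}{1-t_*}=-\lambda\sin(q\theta_*)-\sin(p\theta_*)\,b^r+\lambda\sin((q-1)\theta_*)\,b+\sin((p-1)\theta_*)\,b^{1+r}.
\]
The exponents satisfy $0<r<1<1+r$, and by \eqref{eq:signs} the coefficients have signs $+,+,-,+$. By Descartes' rule, $b_*$ is the only positive zero and its order is exactly two. The function is positive for small $b$, so it is non-negative for all $b>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:indicator}(2)]
On $(0,\theta_*]$ the function $\sin((p-1)\theta)/\theta$ has a positive lower bound, and the other sines in \eqref{eq:P} are $O(\theta)$. Since $t_*<1$, we get $P_{t_*}(b,\theta)>0$ for all these $\theta$ once $b$ is large. By Lemma~\ref{lem:saddle} we can apply Lemma~\ref{lem:strip} to the whole strip $D=\{0<\Im u<\theta_*\}$. As $\theta_*<2\pi/p<\pi/r$, Proposition~\ref{prop:levy}(2) shows that $\mu_{t_*}$ is freely infinitely divisible.

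Near $u_*$ we have $H_{t_*}(u)-H_{t_*}(u_*)\sim C(u-u_*)^k$ with $C\neq0$ and $k\geq2$. So $\Im H_{t_*}<0$ on some short open segment in $D$ with endpoint $u_*$. By Lemma~\ref{lem:strip}, $u_*$ lies in the closure of $\Omega_{t_*}$.

Suppose that $\mu_t$ is freely infinitely divisible for some $t>t_*$. We have $H_t=H_{t_*}-(t-t_*)K$, and $\Im K>0$ on $\Omega_{t_*}$ by Lemma~\ref{lem:real}(3). Hence $\Omega_{t_*}\subset\Omega_t$. Put $z:=H_t(u_*)$. By Lemma~\ref{lem:saddle},
\[
\Im z=-(t-t_*)\Im K(u_*)<0,\qquad H_t'(u_*)=-(t-t_*)K'(u_*)\neq0.
\]
In particular $u_*\in\Omega_t$, so $V_t\circ H_t=tK$ near $u_*$. Take the derivative and the imaginary part of this identity at $u_*$. In view of \eqref{eq:LK}, we find
\[
\int\frac{\sigma_t(\rmd x)}{(z-x)^2}=\frac t{t-t_*}=\int\frac{\sigma_t(\rmd x)}{|z-x|^2}.
\]
This is impossible, since $\Re\bigl((z-x)^{-2}\bigr)<|z-x|^{-2}$ for non-real $z$ and real $x$. Hence $\phi(p,r)=t_*$.

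It remains to prove uniqueness. Suppose that $\theta_1<\theta_2$ are solutions of \eqref{eq:root} in $J$. By the above, both give the same number $t_*=\phi(p,r)$. The critical point belonging to $\theta_1$ lies inside the strip $\{0<\Im u<\theta_2\}$ and has a real critical value. Near this point $H_{t_*}$ takes some value in $\C^-$ at least twice. This contradicts Lemma~\ref{lem:strip} for that strip.
\end{proof}

\begin{rem}
For $(p,r)=(6/5,2/5)$, equation \eqref{eq:root} becomes $2\sin3x=3\sin2x$ with $x=2\theta/5\in(\pi/2,2\pi/3)$. So $\cos x=-1/4$, $b_*=\sqrt{27/2}$ and $\lambda=\frac32(27/2)^{1/5}$, which gives $\phi(6/5,2/5)=0.716\ldots$. By Proposition~\ref{prop:phi}(2), $\mu(6/5,2/5)$ has free convolution roots of orders $2$ and $3$, and of no higher integer order.
\end{rem}

\subsubsection{Case III: the remaining parameters}

\begin{proof}[Proof of Theorem~\ref{thm:indicator}(3) and (4)]
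Theorem~\ref{thm:pp} covers $r=p>1$. The arcsine law $\mu(1,1/2)$ has indicator $1/2$ by \cite[Table 1]{BN}, see also \cite[Example 3.12]{AH}. Three sets of parameters are left.

(a) $p/2<r<p$. Then $r>q>0$, so no $\mu_t$ is freely infinitely divisible, by Proposition~\ref{prop:levy}(1).

(b) $p=1$ and $r<1/2$. The map $x\mapsto1-x$ carries $\mu(1,r)$ to $\mu(1,1-r)$, as the density shows. So $\phi(1,r)=0$ by (a) and Proposition~\ref{prop:phi}(3).

(c) $1<p<2$ and $r=p/2$. Then $r=q\in(1/2,1)$, and for any $t>0$,
\[
P_t(b,\theta)=-\sin(q\theta)\bigl[t+2(1-t)b^q\cos(q\theta)\bigr]-b\bigl[t\sin((1-q)\theta)-(1-t)b^q\sin((2q-1)\theta)\bigr].
\]
Since $1-q<q$, the function $\sin((1-q)\theta)/\theta$ has a positive lower bound on $(0,\pi/q]$. So we can fix $b<1$ small enough that both brackets are positive on this interval. Then $P_t(b,\theta)<0$ for $0<\theta\leq\pi/q$. By Lemma~\ref{lem:real}(2), the point $\log b+i\pi/r$ belongs to $\Omega_t$. Hence $\Omega_t\not\subset S$, and $\mu_t$ is not freely infinitely divisible by Proposition~\ref{prop:levy}(1).
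\end{proof}

\subsection{Free self-decomposability and free regularity for $\mu(p,r)^{\uplus t}$}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Parts (1) and (4) follow from Theorem~\ref{thm:indicator} and Proposition~\ref{prop:phi}. The properties in (2) and (3) both imply free infinite divisibility, so we may assume that $t\leq\phi(p,r)$.

For $r=p>1$ we apply Theorems~\ref{thm:pp}, \ref{thm:ppsd} and~\ref{thm:ppreg}. For $r<p$, formula \eqref{eq:poisson} has the form \eqref{eq:regular}, so $\mu_t$ is free regular. Its free L\'evy measure has mass one, so by Section~\ref{sec:fsd} it is not freely self-decomposable.
\end{proof}

\subsection{Unimodality for $\mu(p,r)$}

Fix $p>1$. For $0<r\leq p$ and $0<\theta<\pi/p$, Proposition~\ref{prop:density} gives
\begin{equation}\label{eq:Lambda}
\Lambda(r,\theta):=\theta\,\frac{\partial}{\partial\theta}\log W_{p,r}(\rho(\theta))
=f(\theta)+f(r\theta)-qf(p\theta)-(1-q)f((p-1)\theta).
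\end{equation}
By \eqref{eq:f},
\begin{equation}\label{eq:series}
\Lambda(r,\theta)=1+2\sum_{n=1}^\infty\zeta(2n)\gamma(2n)\left(\frac\theta\pi\right)^{2n},\qquad
\gamma(x):=qp^x+(1-q)(p-1)^x-r^x-1.
\end{equation}
We set $\Lambda(r,0)=1$. Since $q=p-r$, we also have
\begin{equation}\label{eq:mono}
\partial_r\Lambda(r,\theta)=\theta f'(r\theta)+f(p\theta)-f((p-1)\theta)<0\qquad\text{for }\theta>0.
\end{equation}

\begin{lem}\label{lem:two}
If $p-1<r<p$, then $\Lambda(r,\cdot)$ has at most two zeros in $(0,\pi/p)$, counted with multiplicity.
\end{lem}

\begin{proof}
Here $0<q<1$, $\gamma(0)=-1$ and $\gamma(+\infty)=+\infty$. We claim that $\gamma$ has only one positive zero.

If $r\leq1$, the bases satisfy $p-1<r\leq1<p$, and the corresponding coefficients have signs $+,-,-,+$. By Descartes' rule in the variable $e^x$, $\gamma$ has at most two real zeros. One of them is negative, since $\gamma(-\infty)=+\infty$.

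If $r>1$, write $\gamma(x)=r^xh(x)-1$, where $h(x)=q(p/r)^x+(1-q)((p-1)/r)^x-1$. The function $h$ is convex and $h(0)=0$. So if $h(x_0)>0$ at some $x_0>0$, then $h$ and $\gamma$ are strictly increasing on $[x_0,\infty)$. This proves the claim.

Consequently the coefficients in \eqref{eq:series} have at most two sign changes, and Descartes' rule applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unimodal}(1) and (2)]
For $r=p$ all the numbers $\gamma(2n)$ are negative, so $\Lambda(p,\cdot)$ decreases from $1$ to $-\infty$. Thus $\mu(p,p)$ is unimodal, as stated in \cite[Proposition 3.10]{MSU}.

For $0<r<p$, \eqref{eq:Lambda} shows that $\Lambda(r,\theta)\to+\infty$ as $\theta\to\pi/p$, locally uniformly in $r$. Hence
\[
M(r):=\min_{0\leq\theta<\pi/p}\Lambda(r,\theta)
\]
is well defined and continuous on $(0,p)$. By \eqref{eq:mono} it is non-increasing. It is strictly decreasing where $M<1$, because there the minimum is attained at a positive $\theta$. By \eqref{eq:subadd},
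\[
\Lambda(p-1,\theta)=f(\theta)+f((p-1)\theta)-f(p\theta)>0,
\]
so $M(p-1)>0$. Since $\Lambda(p,\cdot)$ takes negative values, $M(r)<0$ for $r$ close to $p$. Therefore $M$ has a unique zero $r_0(p)$, and it lies in $(p-1,p)$.

If $r\leq r_0(p)$, then $\Lambda(r,\cdot)\geq0$ and its zeros are isolated. As $\rho$ decreases, $W_{p,r}$ is strictly decreasing, and $\mu(p,r)$ is unimodal with mode $0$.

If $r_0(p)<r<p$, then $\Lambda(r,\cdot)$ is positive near both endpoints and negative somewhere between them. By Lemma~\ref{lem:two} it has exactly two zeros. So $W_{p,r}$ first strictly decreases, then strictly increases, and then strictly decreases. In particular $\mu(p,r)$ is not unimodal.
\end{proof}

\subsection{Phase transition}

\begin{proof}[Proof of Theorem~\ref{thm:unimodal}(3)]
Consider the system
\begin{equation}\label{eq:system}
\Lambda(r,\theta)=\partial_\theta\Lambda(r,\theta)=0,\qquad p-1<r<p,\quad0<\theta<\pi/p.
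\end{equation}
It has a solution with $r=r_0(p)$. Conversely, at any solution Lemma~\ref{lem:two} shows that $\theta$ is the only zero of $\Lambda(r,\cdot)$ and that $\partial_\theta^2\Lambda\neq0$. Then $M(r)=0$, so $r=r_0(p)$. Thus \eqref{eq:system} has exactly one solution. Its Jacobian with respect to $(r,\theta)$ is $\partial_r\Lambda\cdot\partial_\theta^2\Lambda$, which is nonzero by \eqref{eq:mono}. As $\Lambda$ is real analytic in $(p,r,\theta)$, the implicit function theorem shows that $r_0$ is real analytic.

Let $p\geq2$ and $q=1/2$. Concavity gives $f(r\theta)\geq\frac12f(p\theta)+\frac12f((p-1)\theta)$. Hence $\Lambda(r,\theta)\geq f(\theta)$, which is positive because $\theta<\pi/2$. So $r_0(p)>p-1/2$.

Finally, fix $q\in(0,1/2)$ and $y>q^2/(1-2q)$, and put $\theta=\pi/(p+y)$. For fixed $j\geq0$ we have $(p-j)\theta=\pi-\pi(y+j)/(p+y)$, so $f((p-j)\theta)/p\to-1/(y+j)$ as $p\to\infty$. By \eqref{eq:Lambda},
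\[
\lim_{p\to\infty}\frac{\Lambda(p-q,\theta)}p=\frac qy+\frac{1-q}{y+1}-\frac1{y+q}=\frac{q^2-(1-2q)y}{y(y+1)(y+q)}<0.
\]
Thus $q<p-r_0(p)<1/2$ for all large $p$. Since $q<1/2$ was arbitrary, $p-r_0(p)\to1/2$.
\end{proof}

\end{document}
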